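# Between Two Gradient Flows: Truncated Sinkhorn Attention on the Sphere Can Be Chaotic

Claude

*Autonomous unpublished manuscript*

## Abstract

A Sinkformer normalizes its attention matrix with $l$ iterations of Sinkhorn's algorithm. We study its infinite depth limit with one head, layer normalization, and weights that are multiples of the identity. For $l=1$ (the SoftMax) and for $l=\infty$ (doubly stochastic attention), this model is a gradient flow and every input converges. We prove that the gradient structure fails for every intermediate value of $l$, at every temperature, whatever the metric. More precisely, for $2\le l<\infty$, any $C^1$ vector field on a ball is reproduced by the model on a submanifold of inputs, up to an arbitrarily small $C^1$ error and a constant change of time scale. The number of tokens and the dimension depend on the target, the error, $l$ and the temperature. In particular, the model has periodic orbits and horseshoes, along which the attention matrix can be arbitrarily close to its doubly stochastic limit. Our inputs are highly symmetric, and we do not claim that they attract other inputs. We also show that persistent motion must be exponentially slow in $l$.

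## 1 Introduction

A useful way to analyze a deep Transformer (Vaswani et al., 2017) is to regard its tokens as interacting particles and its depth as time. When the particles follow the gradient of an energy, their long-time behavior is tightly constrained. Whether they do depends on how attention is normalized. Let $x_1,\dots,x_n$ be tokens on the unit sphere $\mathbb S^{d-1}$, let $\beta>0$, and put $K^0_{ij}=\exp(\beta\langle x_i,x_j\rangle)$. Write $K^l$ for the result of $l$ alternating row and column normalizations of $K^0$, and $K^\infty$ for their doubly stochastic limit. We consider

$$
\dot x_i=\pm\beta\,\Pi_{x_i}\sum_{j=1}^n K^l_{ij}\,x_j,\qquad \Pi_x=I-xx^\top. \tag{1}
$$

This is the Sinkformer of Sander et al. (2022) with $W_Q=W_K=\sqrt\beta I$ and $W_V=\pm\beta I$. The projection models layer normalization, as in Geshkovski et al. (2023). The minus sign corresponds to Assumption 1 of Sander et al., and the plus sign to the usual clustering model.

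Sander et al. proved that $K^0$ and $K^\infty$ generate Wasserstein gradient flows and that the SoftMax $K^1$ does not. Geshkovski et al. then showed that $K^1$ generates a gradient flow too, for a different metric. Implementations, however, use a finite number of iterations, often $l=3$. Since both ends of the family have an energy, one may hope that each $K^l$ has one for a suitable metric, at least when $K^l$ is close to $K^\infty$.

We show that the known results cannot be extended to any other value of $l$. Our contributions are as follows.

- For every $2\le l<\infty$, every $\beta>0$ and either sign, equation (1) reproduces any $C^1$ vector field on a ball, up to a small error and a change of time scale, for suitable $n$ and $d$ (Theorem 1). The weights carry no information: the vector field is encoded in a symmetric family of inputs. On these inputs, $K^l$ and $K^\infty$ agree entrywise to any prescribed relative accuracy.

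- We deduce a classification (Corollary 1). Equation (1) is a Riemannian gradient flow for all $n$ and $d$ if and only if $l\in\{0,1,\infty\}$. For every other $l$, there are $n$ and $d$ for which it has infinitely many periodic orbits and positive topological entropy.

- We identify a part of the gradient structure that survives truncation. The long-time mean square speed of the tokens is exponentially small in $l$, uniformly in $n$ and $d$ (Proposition 2). The change of time scale in Theorem 1 is therefore necessary.

## 2 Background and related work

**Energies for attention.** The closest results are Propositions 2 and 3 of Sander et al. (2022). Their obstruction for the SoftMax is a lack of symmetry in a second variation. It concerns only the Wasserstein metric, and it disappears when that metric is reweighted (Geshkovski et al., 2023; Burger et al., 2025; Castin et al., 2025). A periodic orbit is an obstruction for all metrics at once. The later analyses of Sinkformer dynamics by Agarwal et al. (2024) and Castin et al. (2025) use the exact limit $K^\infty$.

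**Attention without an energy.** Tomihari and Karakida (2025) study non-stationary attention dynamics through Jacobians and measured Lyapunov exponents. Mireles James (2026) gives conditions for periodic orbits in a three-token SoftMax model, together with numerical evidence of chaos. These phenomena occur outside the setting in which attention is known to have an energy. In (1), the weights are as symmetric as possible, and stopping Sinkhorn's algorithm is the only source of recurrence. We know of no earlier example of a non-convergent trajectory of (1).

**Realization of vector fields.** Proving that a class of equations has complicated dynamics by embedding prescribed vector fields in it is a method due to Poláčik (1991). Vakulenko (2000) developed an approximate version based on neural networks and slow manifolds. Our Definition 1 and Lemma 2 follow that approach. The reduction of weakly coupled saddle-nodes to a quadratic network is due to Hoppensteadt and Izhikevich (1997, Chapter 5), and Lemma 7 adapts it. The new step is to build such a network, with arbitrary non-symmetric couplings, out of tokens that obey (1).

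## 3 Truncated Sinkformers

**Iterations.** The matrix $K^{t+1}$ is obtained from $K^t$ by dividing each row by its sum when $t$ is even, and each column by its sum when $t$ is odd. The sequence converges to the unique doubly stochastic diagonal scaling $K^\infty$ of $K^0$ (Sinkhorn, 1964).

**Potentials.** For a positive symmetric kernel $k$ and a finite positive atomic measure $\mu$, define

$$
\phi_0=0,\qquad \phi_{t+1}(x)=\log\int k(x,y)\,e^{-\phi_t(y)}\,d\mu(y). \tag{2}
$$

Take $k(x,y)=e^{\beta\langle x,y\rangle}$ and $\mu=\sum_j\delta_{x_j}$. By induction, for $t\geq1$,

$$
K^t_{ij}=K^0_{ij}\times\begin{cases}e^{-\phi_t(x_i)-\phi_{t-1}(x_j)}&t\text{ odd},\\ e^{-\phi_{t-1}(x_i)-\phi_t(x_j)}&t\text{ even}.\end{cases} \tag{3}
$$

For $1\le l<\infty$, let $q$ be the odd element of $\{l,l+1\}$. Then (1) reads

$$
\dot x_i=\pm\,\Omega(x_i)\,\nabla\phi_q(x_i),\qquad 
\Omega=\begin{cases}1&l\text{ odd},\\ e^{\phi_q-\phi_{q-2}}&l\text{ even}.\end{cases} \tag{4}
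$$

Here $\nabla$ is the spherical gradient at fixed $\mu$. Multiplying $\mu$ by a constant adds the same constant to all odd potentials, so it does not change (4). Note that $l\ge2$ is equivalent to $q\ge3$.

**Role of layer normalization.** Without the projection, (1) has no nonconstant periodic orbit for odd $l$. By time reversal, it suffices to check this for the minus sign. If $x_i\ne x_j$, the log-sum-exp function $\phi_l$ is strictly convex in the direction $x_i-x_j$, so $|x_i-x_j|$ strictly decreases. On a periodic orbit all tokens would coincide and solve $\dot x=-\beta x$. This is why we work on the sphere.

## 4 Truncation and gradient flows

We first record the positive results. The energies are those of Sander et al. (2022). The metric for $l=1$ and the use of Łojasiewicz's theorem come from Geshkovski et al. (2023).

**Proposition 1 (The cases $l=0,1,\infty$).** *For $l\in\{0,1,\infty\}$, equation (1) is the gradient flow of an analytic function for an analytic Riemannian metric on $(\mathbb S^{d-1})^n$. Every trajectory converges to an equilibrium.*

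We include the short proof in Appendix A.1. For finite $l$, the energy of $K^\infty$ still gives some control.

**Proposition 2 (Persistent motion is slow).** *For $1\le l<\infty$ and all $n,d$, every trajectory of (1) satisfies*

$$
\limsup_{T\to\infty}\frac1T\int_0^T\frac1n\sum_{i=1}^n|\dot x_i|^2\,dt\le\beta^2\left(e^{2\beta(\tanh\beta)^{l-1}}-1\right)^2 .
$$

See Appendix A.2 for the proof. This bounds the speed of recurrent motion. The next section shows that its complexity is unrestricted.

## 5 Truncation and chaos

Let $B$ be the closed unit ball of $\mathbb R^{d_0}$, for some $d_0\ge1$.

**Definition 1.** Let $f\in C^1(B;\mathbb R^{d_0})$ and $\delta>0$. A vector field $F$ on a manifold $\mathcal M$ *$\delta$-realizes* $f$ if there are a $C^1$ embedding $\iota:B\to\mathcal M$, a number $\lambda>0$ and a field $g$ with $\|g-f\|_{C^1(B)}<\delta$ such that

$$
F(\iota(u))=\lambda\,D\iota(u)\,g(u)\qquad\text{for all }u\in B .
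$$

Thus every trajectory of $g$ in $B$ gives an exact trajectory of $F$, with no restriction on its duration.

**Theorem 1 (Truncated Sinkformers realize every vector field).** *Fix $2\le l<\infty$, $\beta>0$ and a sign in (1). For every $d_0$, every $f\in C^1(B;\mathbb R^{d_0})$ and every $\delta>0$, there exist $n$ and $d$ such that the vector field (1) on $(\mathbb S^{d-1})^n$ $\delta$-realizes $f$. One can also require that, everywhere on $\iota(B)$,*

$$
\left|K^t_{ij}/K^\infty_{ij}-1\right|<\delta\qquad\text{for all } i,j\text{ and all }t\ge1 .
$$

The proof occupies Appendices A.3 to A.10. Since hyperbolic sets survive small $C^1$ perturbations, the theorem has consequences that involve no approximation.

**Corollary 1 (Classification).** *Fix $\beta>0$, a sign, and $l\in\{0,1,2,\dots,\infty\}$. The following are equivalent.*

1. *$l\in\{0,1,\infty\}$.*
2. *For all $n,d$, equation (1) is a gradient flow for some Riemannian metric.*
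3. *For all $n,d$, every trajectory of (1) converges.*
4. *For all $n,d$, the flow of (1) has zero topological entropy.*

*If $2\le l<\infty$, there are $n,d$ for which (1) has a compact invariant set that is orbit equivalent to the suspension of the full shift on two symbols.*

The corollary is proved in Appendix A.11. A nonconstant periodic orbit gives a nonconstant periodic curve of empirical measures. Hence, in the dimensions given by the corollary, no functional on measures decreases strictly along all non-stationary solutions.

**Scope.** We do not estimate $n$, $d$ or $\lambda$. Our inputs contain repeated tokens and form a set of measure zero. The results determine which guarantees hold for all inputs, and make no assertion about random inputs or trained networks.

## 6 The example

This section outlines the construction, whose details are in the appendix.

**Frozen tokens.** We arrange the tokens in products of regular simplices. Each arrangement behaves as one weighted particle on a sphere of lower dimension. Particles on a coordinate axis cannot move, by symmetry. We call them *anchors*, and their weights act as programmable parameters.

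**Cells.** A *cell* is a light particle placed at a saddle-node of the potential created by the anchors. It has one soft direction, along which it responds to very weak forces. To leading order, two cells are coupled only if they share a coordinate, which we call a *port*.

**The effect of truncation.** With exact normalization, the coupling $H_{ij}$ between cells $i$ and $j$ is symmetric. With finitely many iterations, we find

$$
H_{ij}/H_{ji}=1+\varepsilon^{2q}\big(\rho(a)+O(\varepsilon)\big).
$$

Here $1/\varepsilon$ is the dimension of the simplices, $i$ and $j$ are cells of two fixed types, and $a$ is the value of their shared coordinate. A constant $\rho$ can be absorbed by a change of metric, and this is what happens for the SoftMax. For $q\ge3$, we choose the two types so that $\rho$ is not constant.

**Cancellation.** We join each pair of main cells by three parallel paths. The paths are tuned so that their symmetric contributions cancel, up to a prescribed remainder. Because $\rho$ is not constant, the antisymmetric contribution can be prescribed independently. The main cells then follow a quadratic network with an arbitrary coupling matrix, and such networks realize every vector field.

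## Conclusion

For one identity-weight head on the sphere, the gradient structure of attention holds for all $n$ and $d$ exactly when the number of Sinkhorn iterations is zero, one or infinite. Every other value allows arbitrary dynamics, in the approximate sense of Definition 1, on suitable inputs and long time scales. We leave open whether truncation can create a chaotic attractor, and how small $n$ and $d$ can be.

## References

Agarwal, M., Harchaoui, Z., Mulcahy, G., and Pal, S. (2024). Iterated Schrödinger bridge approximation to Wasserstein gradient flows. arXiv:2406.10823.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, 85.

Burger, M., Kabri, S., Korolev, Y., Roith, T., and Weigand, L. (2025). Analysis of mean-field models arising from self-attention dynamics in transformer architectures with layer normalization. *Phil. Trans. R. Soc. A*.

Castin, V., Ablin, P., Carrillo, J. A., and Peyré, G. (2025). A unified perspective on the dynamics of deep Transformers. arXiv:2501.18322.

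Fenichel, N. (1971). Persistence and smoothness of invariant manifolds for flows. *Indiana Univ. Math. J.*, 21.

Fenichel, N. (1979). Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations*, 31.

Franklin, J. and Lorenz, J. (1989). On the scaling of multidimensional matrices. *Linear Algebra Appl.*, 114/115.

Geshkovski, B., Letrouit, C., Polyanskiy, Y., and Rigollet, P. (2023). A mathematical perspective on Transformers. arXiv:2312.10794.

Hoppensteadt, F. C. and Izhikevich, E. M. (1997). *Weakly Connected Neural Networks*. Springer.

Katok, A. and Hasselblatt, B. (1995). *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press.

Łojasiewicz, S. (1963). Une propriété topologique des sous-ensembles analytiques réels. In *Les équations aux dérivées partielles*. CNRS.

Mireles James, J. D. (2026). From low-dimensional chaos to high-dimensional dynamics in self-attention systems. arXiv:2611.29951.

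Poláčik, P. (1991). Complicated dynamics in scalar semilinear parabolic equations in higher space dimension. *J. Differential Equations*, 89.

Sander, M. E., Ablin, P., Blondel, M., and Peyré, G. (2022). Sinkformers: Transformers with doubly stochastic attention. *AISTATS*. arXiv:2110.11773.

Sinkhorn, R. (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.*, 35.

Tomihari, A. and Karakida, R. (2025). Recurrent self-attention dynamics: An energy-agnostic perspective from Jacobians. arXiv:2505.19458.

Vakulenko, S. A. (2000). Dissipative systems generating any structurally stable chaos. *Adv. Differential Equations*, 5:1139–1178.

Vaswani, A., et al. (2017). Attention is all you need. *NeurIPS*.

# Appendix

Sections A.1 and A.2 prove the two propositions. Sections A.3 to A.10 prove the theorem, and Section A.11 the corollary.

## A Proofs

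Changing the sign in (1) reverses time, which in Theorem 1 amounts to replacing $f$ by $-f$. We therefore use the plus sign throughout. Products and squares of vectors are taken componentwise.

### A.1 The cases $l=0,1,\infty$ – Proof of Proposition 1

Let $E^0=\frac12\sum_{ij}K^0_{ij}$. For $l=0$, the field (1) is the gradient of $E^0$ for the product metric. For $l=1$, it is the gradient of $E^0$ for the metric $\sum_i(\sum_jK^0_{ij})|dx_i|^2$.

Since $K^0$ is symmetric, $K^\infty_{ij}=K^0_{ij}e^{-\varphi_i-\varphi_j}$, where $\varphi$ is the unique solution of

$$\varphi_i-\log\sum_jK^0_{ij}e^{-\varphi_j}=0.$$

The Jacobian of this system is $I+K^\infty$, which is invertible by the Perron–Frobenius theorem. So $E^\infty=\sum_i\varphi_i$ is analytic. Differentiating the system and summing over $i$ gives $2\,dE^\infty=\sum_{ij}K^\infty_{ij}\,d\log K^0_{ij}$. Hence (1) with $l=\infty$ is the gradient of $E^\infty$.

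Trajectories of an analytic gradient flow on a compact analytic manifold converge (Łojasiewicz, 1963). ∎

### A.2 Persistent motion is slow – Proof of Proposition 2

The logarithms of the cross-ratios of $K^0$ equal $\beta\langle x_i-x_{i'},x_j-x_{j'}\rangle\le4\beta$. By Birkhoff's theorem (Birkhoff, 1957; Franklin and Lorenz, 1989), each step of (2) contracts the oscillation of $\phi_t-\varphi$ over the tokens by a factor $\tanh\beta$. Since $\operatorname{osc}\varphi\le2\beta$,

$$\operatorname{osc}(\phi_{l-1}-\varphi)\le\vartheta:=2\beta(\tanh\beta)^{l-1}.$$

Compare the rows of $K^l$ and $K^\infty$ if $l$ is odd, and their columns if $l$ is even. By (3), they are probability vectors whose log-ratio has oscillation at most $\vartheta$. Thus $|\log(K^l_{ij}/K^\infty_{ij})|\le\vartheta$.

It follows that $\dot x=\nabla E^\infty+e$ with $|e_i|\le\beta(e^\vartheta-1)$. Then

$$\tfrac{d}{dt}E^\infty=\langle\dot x-e,\dot x\rangle\ge\tfrac12|\dot x|^2-\tfrac12|e|^2.$$

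We integrate in time and use that $E^\infty$ is bounded. ∎

### A.3 Slow manifolds and quadratic networks

Fix $l,\beta,f,\delta$ as in Theorem 1. Call a vector field *good* if there is a compact set $\mathcal K$ such that every field sufficiently $C^1$-close to it on $\mathcal K$ $\delta$-realizes $f$, with $\iota(B)\subset\mathcal K$. Goodness is an open property. It is preserved by changes of coordinates and by multiplication by positive constants.

We use the persistence of normally hyperbolic manifolds in the following form.

**Fenichel's theorem** (Fenichel, 1971, 1979). *Let $Y_0$ be a smooth map defined near a closed ball $Q$. Let $G_0(u,y)$ be smooth on a compact neighborhood $\mathcal K$ of the graph of $Y_0|_Q$. Assume that $G_0(u,Y_0(u))=0$ and that $\partial_yG_0(u,Y_0(u))$ has no eigenvalue on the imaginary axis. Then every vector field sufficiently $C^1$-close to $(0,G_0)$ on $\mathcal K$ is tangent to the graph of a $C^1$ map $Y$ over $Q$. Moreover $Y\to Y_0$ in $C^1(Q)$ as the field tends to $(0,G_0)$.*

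**Lemma 1.** *In this setting, let $F_0(u,y)$ be smooth on $\mathcal K$. Suppose that the reduced field $F_0(u,Y_0(u))$ is good, with compact set contained in $Q$. Then the system*

$$\dot u=\tau F(u,y),\qquad \dot y=G(u,y)$$

*is good whenever $\tau>0$ is small enough and $(F,G)$ is close enough to $(F_0,G_0)$ in $C^1(\mathcal K)$.*

*Proof.* On the graph of $Y$, the system is $\dot u=\tau F(u,Y(u))$. The field $F(\cdot,Y(\cdot))$ is $C^1$-close to the reduced field, so it $\delta$-realizes $f$ through some $\iota$. The system then $\delta$-realizes $f$ through $(\iota,Y\circ\iota)$. At fixed $\tau$, any small $C^1$ perturbation of the system has the same form and satisfies the same hypotheses. ∎

**Lemma 2.** *There are $N\ge2$, $r\in\mathbb R^N$ and $M\in\mathbb R^{N\times N}$ such that $\dot z=r+Mz+z^2$ is good.*

*Proof.* Consider the closed span in $C^1(B)$ of the functions $u\mapsto\sqrt{1+\langle b,u\rangle}$ with $|b|<1/2$. It contains their derivatives of all orders in $b$ at $b=0$. These are nonzero multiples of the monomials, so the span is all of $C^1(B)$.

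We can therefore choose finitely many vectors $b_j$ and $C_j$ such that $u^2-\sum_jC_j\sqrt{1+\langle b_j,u\rangle}$ is within $\delta/2$ of $f$ in $C^1(B)$. This field is good, with $\iota$ the identity. Lemma 1, with $Y_{0,j}(u)=-\sqrt{1+\langle b_j,u\rangle}$, shows that

$$\dot u=\tau\Big(u^2+\sum_jC_jy_j\Big),\qquad \dot y_j=y_j^2-1-\langle b_j,u\rangle$$

is good for small $\tau$. In the variable $z=(\tau u,y)$, it has the stated form. ∎

This network, and in particular $N$, is fixed from now on.

### A.4 From weighted particles to tokens

Set

$$
\psi_\varepsilon(s)=\frac{\varepsilon e^s+e^{-\varepsilon s}}{1+\varepsilon}=1+\varepsilon\chi(s)+O(\varepsilon^2),\qquad\chi(s)=e^s-1-s .
$$

Adjoin to a sphere $\mathbb S^{P-1}$ an isolated point $o$, the *background*. For $k_o>0$, define a symmetric kernel by

$$
k(x,y)=\prod_{\alpha=1}^P\psi_\varepsilon(\beta x_\alpha y_\alpha),\qquad k(o,x)=1,\qquad k(o,o)=k_o .
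$$

A *particle system* is a measure $\mu=m_o\delta_o+\sum_am_a\delta_{y_a}$ with positive weights, whose points $y_a\in\mathbb S^{P-1}$ move according to (2) and (4) with this kernel.

Since $\psi_\varepsilon'(0)=0$, we have $\partial_{x_\alpha}k(x,y)=0$ whenever $x_\alpha=0$. So a particle that starts on a coordinate subsphere stays on it. In particular, particles at the basis vectors $\pm\mathbf e_\alpha$ do not move. These are the *anchors*.

**Lemma 3.** *Suppose that the weights are rational, that $\varepsilon=1/D$, and that $k_o=\psi_{1/D'}(\beta)$, for positive integers $D,D'$. Then, for $d=PD+D'$ and some $n$, a smooth embedding into $(\mathbb S^{d-1})^n$ carries the vector field of the particle system to the vector field (1).*

*Proof.* Let $s_0,\dots,s_D$ be the unit vertices of a regular simplex centered at the origin of $\mathbb R^D$. They sum to zero, and $\langle s_i,s_j\rangle=-1/D$ for $i\neq j$. Hence, for real $t$,

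$$\operatorname{avg}_j e^{t\langle s_i,s_j\rangle}=\psi_\varepsilon(t),\qquad\operatorname{avg}_je^{t\langle s_i,s_j\rangle}s_j=\psi_\varepsilon'(t)\,s_i.$$

For $\mathbf i\in\{0,\dots,D\}^P$, define the linear isometry $U_{\mathbf i}x=(x_\alpha s_{i_\alpha})_\alpha\in\mathbb R^{PD}$. Writing $\partial_x$ for the Euclidean gradient, we obtain

$$
\begin{gathered}
\operatorname{avg}_{\mathbf j}e^{\beta\langle U_{\mathbf i}x,U_{\mathbf j}y\rangle}=k(x,y),\qquad\operatorname{avg}_{\mathbf j}U_{\mathbf j}y=0,\\
\operatorname{avg}_{\mathbf j}\,\beta e^{\beta\langle U_{\mathbf i}x,U_{\mathbf j}y\rangle}U_{\mathbf j}y=U_{\mathbf i}\,\partial_xk(x,y).
\end{gathered} \tag{5}
$$

Rescale $\mu$ so that each $m_a$ is an integer multiple of $(D+1)^P$ and $m_o$ is an integer multiple of $D'+1$. Represent particle $a$ by placing $m_a/(D+1)^P$ tokens at $U_{\mathbf i}y_a$ for each $\mathbf i$. Represent $o$ by $m_o$ tokens, spread equally over the vertices of a regular simplex in an orthogonal copy of $\mathbb R^{D'}$.

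By (5) and induction on $t$, the potential $\phi_t$ at each token equals the potential of the particle that it represents. The background tokens contribute nothing to the velocity of the others, because they receive equal attention and sum to zero. The last identity of (5), together with $\Pi_{U_{\mathbf i}y}U_{\mathbf i}=U_{\mathbf i}\Pi_y$, then shows that the token $U_{\mathbf i}y_a$ has velocity $U_{\mathbf i}\dot y_a$. The attention output at a background token is parallel to that token, so its velocity is zero. ∎

Until Section A.10, we take $k_o=1$ and $m_o=1/\varepsilon$, and we allow real weights.

### A.5 The asymmetry left by truncation

Write $\mu=\varepsilon^{-1}\delta_o+\nu$, and define

$$
\kappa(x,y)=\sum_\alpha\chi(\beta x_\alpha y_\alpha),\qquad Lh=\int\kappa(\cdot,y)h(y)\,d\nu(y),
$$

$$
\sigma_t=L^t1,\qquad \kappa_t(\cdot,x')=L^t\kappa(\cdot,x').
$$

Each kernel $\kappa_t$ is symmetric. We also introduce the rescaled potential and its response to an added particle:

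$$
\Phi[\nu]=\varepsilon^{-2}\big(\phi_q-\phi_q(o)\big),\qquad\Lambda(x,x')=\partial_m\big|_{m=0}\,\Phi[\nu+m\delta_{x'}](x).
$$

Below, $O(\varepsilon)$ denotes $\varepsilon$ times a function that is analytic in $\varepsilon$ near $0$ and in all positions and weights. Such expansions can be differentiated.

**Lemma 4.** *We have $\Phi=\sigma_1+O(\varepsilon)$, $\Omega=1+O(\varepsilon)$ and $\Lambda=\kappa+O(\varepsilon)$. For small $\varepsilon>0$, there is a function $h$ of one point such that*

$$
\begin{aligned}
\Lambda(x,x')-\Lambda(x',x)={}&h(x')-h(x)\\
&+\varepsilon^{2q}\Big(\sum_{t=0}^{q-1}\kappa_t(x,x')\big[\sigma_{q-t}(x')-\sigma_{q-t}(x)\big]+O(\varepsilon)\Big).
\end{aligned}\tag{6}
$$

*Proof.* Put $\bar\phi_t=\phi_t-\phi_t(o)$. Then (2) becomes

$$
\bar\phi_{t+1}(x)=\log\left(1+\frac{\varepsilon\int(k(x,y)-1)e^{-\bar\phi_t(y)}d\nu(y)}{1+\varepsilon\int e^{-\bar\phi_t}d\nu}\right)=:\varepsilon^2\,\Psi_\varepsilon(\bar\phi_t)(x).
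$$

The map $\Psi_\varepsilon$ depends on its argument only through the values at the atoms of $\nu$. It is analytic in all variables near $\varepsilon=0$, and $\Psi_0(\phi)=Le^{-\phi}$. This gives $\Phi=\sigma_1+O(\varepsilon)$, and hence $\Lambda=\kappa+O(\varepsilon)$. The identity

$$\phi_{t+1}(o)+\phi_t(o)=\log\Big(\varepsilon^{-1}+\int e^{-\bar\phi_t}d\nu\Big)$$

gives $\phi_{t+2}(o)-\phi_t(o)=O(\varepsilon)$, and hence $\Omega=1+O(\varepsilon)$.

By the implicit function theorem, the recursion has an analytic fixed point $\bar\phi_*=\varepsilon^2(L1+O(\varepsilon))$. The mean value formula yields

$$\bar\phi_{t+1}-\bar\phi_*=\varepsilon^2(-L+O(\varepsilon))(\bar\phi_t-\bar\phi_*).$$

Since $\bar\phi_0=0$ and $q$ is odd,

$$
\Phi=\varepsilon^{-2}\bar\phi_*+\varepsilon^{2q}\big(L^{q+1}1+O(\varepsilon)\big). \tag{7}
$$

The derivative of $L^{q+1}1(x)$ with respect to $\nu$, in the direction $\delta_{x'}$, is $\sum_{t=0}^q\kappa_t(x,x')\sigma_{q-t}(x')$. The term $t=q$ is symmetric, and the others produce the sum in (6).

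It remains to show that the derivative of $\bar\phi_*(x)$ is symmetric in $(x,x')$, up to a function of $x'$. The function $\varphi=\bar\phi_*+\frac12\log\int e^{-\bar\phi_*}d\mu$ satisfies

$$e^{\varphi(x)}=\int k(x,y)e^{-\varphi(y)}d\mu(y).$$

Let $\pi(x,y)=k(x,y)e^{-\varphi(x)-\varphi(y)}$, and let $\mathsf P$ be the operator with kernel $\pi$ on $L^2(\mu)$. It is self-adjoint and is a stochastic matrix with positive entries, so $I+\mathsf P$ is invertible. Differentiating the equation for $\varphi$ in the direction $\delta_{x'}$ gives $\dot\varphi(x)=\pi(x,x')-\int\pi(x,y)\dot\varphi(y)\,d\mu(y)$. Therefore

$$\dot\varphi(x)=\pi(x,x')-\big\langle\pi(x,\cdot),(I+\mathsf P)^{-1}\pi(x',\cdot)\big\rangle_{L^2(\mu)},$$

which is symmetric. Since $\varphi-\bar\phi_*$ does not depend on $x$, the claim follows. ∎

### A.6 Two types of cells

Now let $\nu=\sum_\alpha(A^+_\alpha\delta_{\mathbf e_\alpha}+A^-_\alpha\delta_{-\mathbf e_\alpha})$ consist of anchors, where anchors of weight zero are omitted. Then

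$$\sigma_1(x)=\sum_\alpha G_\alpha(x_\alpha),\qquad G_\alpha(s)=A_\alpha^+\chi(\beta s)+A_\alpha^-\chi(-\beta s).$$

The kernel $\kappa$ vanishes between anchors on different axes. By induction, $\sigma_t$ (for $t\ge1$) and $\kappa_t$ (for $t\ge0$) are therefore sums over coordinates. The term of index $\alpha$ depends only on $A^\pm_\alpha$ and on the $\alpha$-th coordinates of the arguments, and it vanishes if one of these coordinates is zero. We call this property *separability*.

Let $\eta(s)=(e^s-1)/s=\int_0^1e^{ts}dt$, so that $\eta>\eta'>\eta''>0$. For $a>0$, set

$$A(a)=\frac1{\beta^2\eta(\beta a)},\qquad w(a)=\frac{\eta(\beta a)}{\beta\,\eta'(\beta a)}.$$

A *cell* consists of a set of coordinates with their anchor weights, a point $x$ with positive entries on the corresponding subsphere, and a tangent vector $v$ at $x$. A coordinate $\alpha$ is a *port of amplitude $a$* if $x_\alpha=a$, $A^+_\alpha=A(a)$ and $A_\alpha^-=0$. All coordinates of our cells will be ports except one, called the *core*.

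**Lemma 5.** *Take a finite list of amplitudes in $(0,1/\beta]$ whose squares sum to at most $1/2$. There are two cells, each having distinct ports with all the listed amplitudes, such that the following hold.*

*(a) For each cell, $x$ is a critical point of $\sigma_1$ on its subsphere. The Hessian at $x$ has kernel $\mathbb Rv$, and the third derivative along $v$ is nonzero.*

*(b) Both core weights are positive, and $\partial_v\sigma_1(x)$ has a nonzero derivative with respect to the core weight $A^+$.*

*(c) The component of $v$ on a port of amplitude $a$ is $w(a)$.*

*(d) The two cells have different values of $\partial_v\sigma_2(x)$.*

The third derivative in (a) does not depend on the chart, because $x$ is critical and $v$ lies in the kernel of the Hessian.

*Proof.* We use the coordinates $p_\alpha=x_\alpha^2/2$, in which the subsphere is the affine set $\sum p_\alpha=1/2$. Dropping the index, the first three derivatives of $G(s)$ with respect to $p=s^2/2$ are

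$$
u(s)=\beta^2\big(A^+\eta(\beta s)+A^-\eta(-\beta s)\big),\qquad C=\frac{u'(s)}s,\qquad \tilde C=\frac{su''(s)-u'(s)}{s^3}.
$$

Note that $u''>0$. The corresponding term of $\sigma_2$ is $A^+G(1)\chi(\beta s)+A^-G(-1)\chi(-\beta s)$. Let $\varsigma$ be its derivative with respect to $p$. Where $u(s)=1$, the number $\varsigma$ is a convex combination of $G(1)$ and $G(-1)$.

*Ports.* At a port of amplitude $a\le1/\beta$ we have $u=1$ and $C=1/(aw(a))>0$. We also have $\tilde C<0$, because $\beta a\,\eta''(\beta a)<\eta'(\beta a)$. Finally $\varsigma=A(a)\chi(\beta)$, which tends to $\chi(\beta)/\beta^2$ as $a\to0$.

*Core.* For $b>0$, the linear map $(A^+,A^-)\mapsto(u(b),u'(b))$ is invertible, and the preimage of $(1,0)$ has positive entries. Both facts follow from $\eta,\eta'>0$. As $b\to0$, both entries of this preimage tend to $1/(2\beta^2)$. The corresponding value $\varsigma_0$ of $\varsigma$ thus tends to

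$$\frac{\chi(\beta)+\chi(-\beta)}{2\beta^2}<\frac{\chi(\beta)}{\beta^2}.$$

Fix $b\le1/2$ with $\varsigma_0<\chi(\beta)/\beta^2$, and let the core coordinate of $x$ be $b$.

*Assembly.* Add to the listed ports $n_0$ further ports with a common amplitude, chosen so that $|x|=1$. This amplitude is a positive constant times $n_0^{-1/2}$. Since $w\geq 1/\beta$, the sum $\Sigma=\sum_{\text{ports}}1/C_\alpha$ tends to infinity with $n_0$. Choose the core weights so that $u(b)=1$ and $u'(b)=-b/\Sigma$. For large $n_0$ they are positive, and the core has $C=-1/\Sigma<0$ and $\tilde C>0$.

All first derivatives now equal $1$, so $x$ is critical. Since $\sum_\alpha1/C_\alpha=0$, the vector $v$ with $p$-components $1/C_\alpha$ is tangent. A tangent vector $\xi$ lies in the kernel of the Hessian exactly when $C_\alpha\xi_\alpha$ is independent of $\alpha$, so this kernel is $\mathbb Rv$. The third derivative along $v$ is $\sum_\alpha\tilde C_\alpha/C_\alpha^3$, and all its terms are negative. This proves (a).

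The derivative in (b) is $-\Sigma\beta^2\eta(\beta b)\neq0$. Property (c) follows from $dp_\alpha=x_\alpha dx_\alpha$. Finally, as $n_0\to\infty$,

$$\frac{\partial_v\sigma_2(x)}{\Sigma}=\frac1\Sigma\sum_\alpha\frac{\varsigma_\alpha}{C_\alpha}\longrightarrow\frac{\chi(\beta)}{\beta^2}-\varsigma_0>0.$$

So $\partial_v\sigma_2(x)\to\infty$, and two suitable values of $n_0$ give (d). ∎

We call the first cell *visible* and the second a *relay*.

### A.7 Wiring the cells

From here through Section A.9, the indices $i,j,s$ label cells. For distinct cells $i,j$, define

$$
S_{ij}=\partial_{v_i}\partial'_{v_j}\,\kappa(x,x'),\qquad
J_{ij}=\partial_{v_i}\partial'_{v_j}\sum_{t=0}^{q-1}\kappa_t(x,x')\big[\sigma_{q-t}(x')-\sigma_{q-t}(x)\big].
$$

Here $\partial$ acts on $x$, $\partial'$ acts on $x'$, and the expressions are evaluated at $(x_i,x_j)$. The matrix $S$ is symmetric and $J$ is antisymmetric. By separability, both entries vanish if the cells have no common coordinate.

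Suppose that a visible cell $i$ and a relay $j$ have exactly one common coordinate, a port of amplitude $a$. On the product of their subspheres, the kernels depend only on the values $\xi,\xi'$ of that coordinate:

$$\kappa_0=\chi(\beta\xi\xi'),\qquad\kappa_t=A(a)^t\chi(\beta)^{t-1}\chi(\beta\xi)\chi(\beta\xi')\quad(t\ge1).$$

By Lemma 5(c),

$$S_{ij}=w(a)^2Z(a)>0,\qquad Z(a)=\beta\big(e^{\beta a^2}-1+\beta a^2e^{\beta a^2}\big).$$

Put $\Delta_t=\sigma_t(x_j)-\sigma_t(x_i)$ and $\Delta'_t=\partial_{v_j}\sigma_t(x_j)-\partial_{v_i}\sigma_t(x_i)$. By separability, these numbers depend only on the two types of cell, and not on which ports are shared. The product rule gives $J_{ij}=\rho(a)S_{ij}$, where

$$
\rho(a)=\sum_{t=0}^{q-1}\big(\Delta_{q-t}\,f_t(a)+\Delta'_{q-t}\,g_t(a)\big). \tag{8}
$$

The functions in (8) are

$$f_0=1,\qquad g_0=\frac{\beta a\,(e^{\beta a^2}-1)}{w(a)Z(a)},$$

and, for $t\ge1$,

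$$f_t=\frac{A(a)^t\chi(\beta)^{t-1}\beta^2(e^{\beta a}-1)^2}{Z(a)},\qquad g_t=f_t\,\frac{\chi(\beta a)}{\beta w(a)(e^{\beta a}-1)}.$$

They depend only on $\beta$.

**Lemma 6.** *The $2q$ functions $f_t,g_t$, $0\le t<q$, are linearly independent on every open subinterval of $(0,\infty)$.*

*Proof.* They are analytic on $(0,\infty)$, so it suffices to examine them as $a\to\infty$. We have

$$\frac1{\beta w(a)}=1-\frac1{\beta a}+O(e^{-\beta a}).$$

Hence $g_0\sim1/a$, while $f_1=e^{-\beta a^2+O(a)}$. For $t\ge1$,

$$f_t-g_t\sim\frac{f_t}{\beta a},\qquad \frac{f_{t+1}}{f_t}=O(ae^{-\beta a}).$$

In the list $f_0,\ g_0,\ f_1,\ f_1-g_1,\ f_2,\ f_2-g_2,\dots$, each function is thus eventually nonzero and negligible compared with its predecessor. ∎

We now make the following choices, in order.

1. Let $a_0=\min\{1/\beta,(12qN)^{-1/2}\}$. By Lemma 6, there is a set $\mathcal A\subset(0,a_0)$ of $2q$ points on which the $f_t,g_t$ remain independent.

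2. Apply Lemma 5 to the list that contains each element of $\mathcal A$ exactly $3N$ times.

3. **Since $q\ge3$**, formula (8) contains the term $\Delta'_2\,g_{q-2}$, and $\Delta_2'\ne0$ by Lemma 5(d). So $\rho$ is not a multiple of $f_0=1$ on $\mathcal A$. Pick $a,a'\in\mathcal A$ with
$$\rho(a)\ne\rho(a'). \tag{9}$$

4. Take $N$ visible cells and, for each pair $i<j$ of them, three relays. Each of these relays shares one port with $i$ and another with $j$. The amplitudes of these two ports are $(a,a')$ for the first relay, $(a',a)$ for the second, and $(a,a)$ for the third. Every port is used in at most one connection, and all remaining coordinates are distinct.

Two ports of the same amplitude have the same anchor weights, so the identifications in step 4 are consistent. This fixes $P$ and the anchor measure $\nu$.

Step 3 is where the SoftMax is excluded. For $q=1$, formula (8) reads $\rho=\Delta_1+\Delta_1'g_0$, and $\Delta'_1=0$ by Lemma 5(a).

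### A.8 Reduction to a network

Let $\nu_\theta$ be obtained from $\nu$ by adding $\theta_i$ to the core weight $A^+$ of each cell $i$. Write $U=\Phi[\nu_\theta]$.

**The saddle-nodes persist.** On the subsphere of cell $i$, take coordinates $(\xi,y)$ centered at $x_i$, with $\partial_\xi=v_i$ there. Consider the equations

$$U_\xi=0,\qquad U_y=0,\qquad U_{\xi\xi}-U_{\xi y}U_{yy}^{-1}U_{y\xi}=0.$$

At $\varepsilon=0$, the equations of different cells decouple, and they hold at $(\theta_i,y,\xi)=0$. Their Jacobian in $(\theta_i,y,\xi)$ is block triangular, with diagonal blocks $U_{\xi\theta_i}$, $U_{yy}$ and $U_{\xi\xi\xi}$. These are invertible by Lemma 5.

The implicit function theorem gives parameters $\theta^\varepsilon$, critical points $x_i^\varepsilon$, and vectors $v_i^\varepsilon$ that span the kernels of the Hessians. They are analytic in $\varepsilon$ and equal $0,x_i,v_i$ at $\varepsilon=0$. At these points and parameters, define

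$$
\omega_i^\varepsilon=\frac{\Omega(x_i^\varepsilon)}{|v_i^\varepsilon|^2},\qquad
\gamma_i^\varepsilon=\tfrac12\partial^3_{v_i^\varepsilon}U,\qquad
\Gamma^\varepsilon_{ij}=\partial_{\theta_j}\partial_{v_i^\varepsilon}U,
$$

$$
H^\varepsilon_{ij}=\partial_{v_i^\varepsilon}\partial'_{v_j^\varepsilon}\Lambda(x_i^\varepsilon,x_j^\varepsilon)\quad(i\ne j).
$$

We give $H^\varepsilon$, $S$ and $J$ zero diagonals. As $\varepsilon\to0$, we have $\omega^\varepsilon_i\to\omega_i^0>0$ and $\gamma_i^\varepsilon\to\gamma^0_i\ne0$, and $\Gamma^\varepsilon$ tends to an invertible diagonal matrix. Mixed derivatives annihilate the term $h(x')-h(x)$ in (6), so Lemma 4 gives

$$
H^\varepsilon=S+O(\varepsilon),\qquad H^\varepsilon-(H^\varepsilon)^\top=\varepsilon^{2q}\big(J+O(\varepsilon)\big). \tag{10}
$$

For arbitrary real vectors $r$ and $c$, consider the network

$$
\dot z=\omega^\varepsilon\big(r+c\,z+\gamma^\varepsilon z^2+H^\varepsilon z\big). \tag{11}
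$$

**Lemma 7.** *Fix a sufficiently small $\varepsilon>0$, and suppose that (11) is good for some $r,c$. Then there are $m>0$ and $\theta$ for which the following particle system is good: the background, the anchors $\nu_\theta$, and one particle of weight $m$ on the subsphere of each cell.*

*Proof.* We drop the superscript $\varepsilon$, measure $\theta$ from $\theta^\varepsilon$, and divide the vector field by $\varepsilon^2$. Let $X_i$ be the position of the particle of cell $i$. Its velocity is $\Omega(X_i)$ times the gradient, at $x=X_i$, of

$$\Phi\Big[\nu_\theta+m\sum_j\delta_{X_j}\Big](x)=U(x)+m\sum_j\Lambda(x,X_j)+O(m^2).$$

Take coordinates $(\xi_i,y_i)$ centered at $x_i$ such that, at the center, $\partial_{\xi_i}=v_i$ and the vectors $\partial_{y_i}$ form an orthonormal basis of $v_i^\perp$. The velocity of particle $i$ has the form $\mathsf M_i\,\mathsf d_i$. Here $\mathsf d_i$ is the differential of the potential above, and $\mathsf M_i$ is $\Omega$ times the inverse metric. Three facts determine the terms that we need.

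- At the origin $(\xi,y,\theta,m)=0$, we have $\mathsf d_i=0$ and $\partial_{\xi_i}\mathsf d_i=0$.
- At the origin, $\mathsf M_i=\operatorname{diag}(\omega_i,\Omega(x_i)I)$.
- When $m=0$, neither $\mathsf M_i$ nor $\mathsf d_i$ depends on $X_j$ for $j\ne i$.

The Taylor expansion of the field is therefore

$$
\begin{aligned}
\dot\xi&=\omega\,(\Gamma\theta+m\,b_1)+\mathsf Q(\xi,y,\theta,m)+O_3,\\
\dot y&=\mathsf By+\mathsf C\theta+m\,b_2+O_2 .
\end{aligned}
$$

Here $b_1,b_2$ are constant vectors, $\mathsf Q$ is homogeneous quadratic, and $O_j$ denotes terms of order at least $j$. The matrix $\mathsf B$ is block diagonal, with blocks $\Omega(x_i)U_{y_iy_i}$. It is symmetric and invertible, so it has no eigenvalue on the imaginary axis.

By the same three facts, the coefficient of $\xi_i^2$ in $\mathsf Q_i$ is $\omega_i\gamma_i$. For $j\ne i$, the only monomial of $\mathsf Q_i$ that contains $\xi_j$ is $m\xi_j$, with coefficient $\omega_iH_{ij}$.

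Set $\theta^1=-\Gamma^{-1}b_1$. For vectors $z^0$ and $\theta^2$ to be chosen, substitute

$$\xi=m(z+z^0),\qquad y=mW,\qquad\theta=m\theta^1+m^2\theta^2.$$

With errors measured in $C^1$ on compact sets, this gives

$$
\begin{aligned}
\dot z&=m\big(\omega\,\Gamma\theta^2+\mathsf Q(z+z^0,W,\theta^1,1)+O(m)\big),\\
\dot W&=\mathsf BW+\mathsf C\theta^1+b_2+O(m).
\end{aligned}
$$

The limiting fast equation has a constant equilibrium $W^0$. At $W=W^0$, the $i$-th component of the reduced field is

$$\omega_i\Big(\gamma_i(z_i+z_i^0)^2+c_i'(z_i+z^0_i)+\big(H(z+z^0)\big)_i+(\Gamma\theta^2)_i+r_i'\Big),$$

where $c',r'$ do not depend on $z^0$ or $\theta^2$. Choose $z^0$ so that $2\gamma z^0+c'=c$, and then choose $\theta^2$ so that the constant term in the parentheses is $r$. The reduced field is now (11), and Lemma 1 applies for small $m$. For small $\varepsilon$ and $m$, all anchor weights remain positive. ∎

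### A.9 Tuning the relays

**Lemma 8.** *There are arbitrarily large integers $D$ such that, with $\varepsilon=1/D$, the network (11) is good for some $r,c$.*

*Proof.* The subscripts $V$ and $R$ refer to the visible cells and to the relays. Substituting $z=\omega^0_V\gamma^0_V\,u$ in the network of Lemma 2 gives a good field of the form

$$
\dot u=\omega_V^0\big(\bar r+\bar Mu+\gamma_V^0u^2\big). \tag{12}
$$

We will obtain (12) from (11) by eliminating the relays.

*Effective couplings.* For a vector $t$ indexed by the relays, put $T=\operatorname{diag}(t)$ and

$$E(t,H)=-(I+TH_{RR})^{-1}TH_{RV},\qquad\mathcal S(t,H)=H_{VV}+H_{VR}\,E(t,H).$$

Note that $\mathcal S(t,H)^\top=\mathcal S(t,H^\top)$. With $\mathcal S=\mathcal S(t,H^\varepsilon)$, define

$$\Theta(t,\varepsilon)=\Big(\mathcal S_{ij},\ \varepsilon^{-2q}(\mathcal S_{ij}-\mathcal S_{ji})\Big)_{i<j}.$$

The blocks $VV$ and $RR$ of both $S$ and $J$ vanish. By (10), $\Theta$ therefore extends analytically to $\varepsilon=0$, for every $t$. At $\varepsilon=0$, its second component is the derivative of $\mathcal S(t,\cdot)$ at $S$ in the direction $J$. Thus

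$$\Theta_{ij}(t,0)=\Big(-\sum_st_sS_{is}S_{sj},\ -\sum_st_s\big(J_{is}S_{sj}+S_{is}J_{sj}\big)\Big).$$

Only the three relays of the pair $i<j$ contribute. Number them $1,2,3$ as in step 4 of Section A.7, and put $\tilde t_s=-t_sS_{is}S_{js}$. Using (8) and the antisymmetry of $J$, we get

$$\Theta_{ij}(t,0)=\Big(\tilde t_1+\tilde t_2+\tilde t_3,\ \big(\rho(a)-\rho(a')\big)(\tilde t_1-\tilde t_2)\Big).$$

By (9), the linear map $\Theta(\cdot,0)$ is onto. Its kernel contains a vector $t^0$ with no zero entry, obtained by taking $\tilde t=(1,1,-2)$ for every pair.

Let $\zeta=\varepsilon^{2q+1}$. The conditions

$$\mathcal S_{ij}=\zeta\bar M_{ij}\qquad\text{for all }i\ne j \tag{13}$$

are equivalent to $\Theta_{ij}(t,\varepsilon)=\big(\zeta\bar M_{ij},\ \varepsilon(\bar M_{ij}-\bar M_{ji})\big)$ for all $i<j$. For each fixed $\tau>0$, the implicit function theorem gives a solution $t$ for all small $\varepsilon$, which tends to $\tau t^0$ as $\varepsilon\to0$. We can thus choose a sequence of triples $(\tau,\varepsilon,t)$ that satisfy (13) and

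$$\tau\to0,\qquad \varepsilon=1/D\to0,\qquad t/\tau\to t^0.$$

Along this sequence, $E=E(t,H^\varepsilon)\to0$.

*Elimination.* In (11), set

$$c_s=1/t_s,\qquad r_s=0$$

for the relays, and

$$c_i=\zeta\bar M_{ii}-\mathcal S_{ii},\qquad r_i=\zeta^2\bar r_i$$

for the visible cells. Then $\operatorname{diag}(c_V)+\mathcal S=\zeta\bar M$ and $(T^{-1}+H^\varepsilon_{RR})E+H^\varepsilon_{RV}=0$. In the coordinates given by $z_V=\zeta u$ and $z_R=\zeta Eu+\zeta^2W$, the network (11) is exactly

$$
\begin{aligned}
\dot u&=\zeta F(u,W),\qquad F(u,W)=\omega^\varepsilon_V\big(\bar r+\bar Mu+\gamma^\varepsilon_Vu^2+H^\varepsilon_{VR}W\big),\\
\dot W&=\omega^\varepsilon_R\Big((T^{-1}+H^\varepsilon_{RR})W+\gamma^\varepsilon_R(Eu+\zeta W)^2\Big)-E\,F(u,W).
\end{aligned}
$$

Multiply this field by $\tau$. Along our sequence, the second component converges in $C^1$ on compact sets to $(\omega_R^0/t^0)\,W$. This is a linear field with nonzero real eigenvalues. The map $F$ also converges, and its limit at $W=0$ is (12). Lemma 1, with slow parameter $\tau\zeta$, shows that (11) is good from some point of the sequence on. ∎

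### A.10 Realization of every vector field – Proof of Theorem 1

By Lemmas 7 and 8, there are good particle systems with $k_o=1$ and $\varepsilon=1/D$, for arbitrarily large $D$ and a fixed $P$. The vector field of such a system depends continuously, in $C^1$, on the weights and on $k_o$. Since goodness is open, we may take rational weights and $k_o=\psi_{1/D'}(\beta)$ with $D'\ge D$ large. By Lemma 3, equation (1) then $\delta$-realizes $f$.

It remains to compare the attention matrices. The particle kernel satisfies $|\log k|\le C_0\varepsilon$, where $C_0$ depends only on $P$ and $\beta$. Normalize $\mu$ as in Lemma 3, so that its mass is $n$. By (2), every $\phi_t$ has oscillation at most $2C_0\varepsilon$, and

$$|\phi_{t+1}(x)+\phi_t(y)-\log n|\le3C_0\varepsilon$$

for all particles $x,y$ and all $t\ge0$. The tokens have the same potentials as their particles, so (3) gives

$$|\log(nK^t_{ij}/K^0_{ij})|\le3C_0\varepsilon\qquad(t\ge1).$$

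This bound passes to the limit $t=\infty$. Hence $|\log(K^t_{ij}/K^\infty_{ij})|\le6C_0\varepsilon$, and it suffices to choose $D$ large. ∎

### A.11 Classification – Proof of Corollary 1

By Proposition 1, statement 1 implies statements 2 and 3. Under statement 3, Poincaré recurrence shows that every invariant probability measure is carried by the equilibria. The variational principle for entropy then gives statement 4.

Now let $2\le l<\infty$. Choose a smooth field $f$ on the unit ball of $\mathbb R^3$ that has, in the interior, a compact hyperbolic set which is a suspended Smale horseshoe. Hyperbolic sets of flows are structurally stable: every field $g$ sufficiently $C^1$-close to $f$ has a nearby compact invariant set that is orbit equivalent to this one (Katok and Hasselblatt, 1995, Section 18.2). Theorem 1 with small $\delta$ transports such a set to (1).

On this set, the flow is a suspension of the full two-shift with a continuous positive roof function. It has infinitely many nonconstant periodic orbits and positive topological entropy. So statements 2, 3 and 4 all fail. ∎
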